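\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Meas}{\mathsf{Meas}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\PRG}{\mathsf{PRG}}

\title{The Cost of Reading a Classical Shadow:\\
Random-Oracle and Obfuscation-Based Lower Bounds\\ for Fidelity with a Known Circuit}
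\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant number of classical shadows determines, to constant accuracy, the fidelity of an unknown $n$-qubit state with any pure target. Known methods take exponential time to compute this estimate for a general target, even one given by a small preparation circuit. We ask whether a better measurement or a better estimator can avoid this cost.

In the random oracle model the answer is no. Suppose that $t$ copies are measured before the target is revealed, by any collective measurement that makes at most $2^n$ oracle queries. A predictor that receives the classical outcome and the target's circuit, and makes $q$ quantum queries, needs $tq^2=\Omega(2^n/n^2)$. With classical queries it needs $tq=\Omega(2^n/n^2)$. The quantum trade-off is tight on our instances up to $\poly(n)$ factors.

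Without oracles, we assume post-quantum subexponentially secure indistinguishability obfuscation and pseudorandom functions, and an injective pseudorandom generator. We then rule out polynomial-time quantum prediction for every efficient single-copy stabilizer protocol. We also rule it out for the state-based shadows of Brakerski, Magrafta and Solomon whenever the auxiliary states form a sufficiently accurate design or pseudo-design and have efficiently computable amplitudes.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic way to test a quantum device is to compare the state $\rho$ that it produces with the state $\ket\psi$ that it should produce. Given a circuit $C$ that prepares $\ket\psi$, a trusted quantum computer can estimate the fidelity $\bra\psi\rho\ket\psi$ by running $C$ backwards on $\rho$. It has to know $C$ while it still holds the state.

The classical shadows of Huang, Kueng and Preskill \cite{HKP20} remove this requirement. One measures a constant number of copies of $\rho$ in random bases and stores the outcomes. Each outcome is a vector $\ket\zeta$, called a snapshot. For a target named later, $(2^n+1)|\ip{\zeta}{\psi}|^2-1$ is an unbiased estimate of the fidelity with constant variance.

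Taking the snapshots has since become very cheap \cite{SHH24,COK26,ZYQ26}. In the state-based framework of Brakerski, Magrafta and Solomon \cite{BMS25}, the input only undergoes a Bell measurement with an auxiliary state. That work also began the study of \emph{computational} classical shadows, by showing that pseudorandom auxiliary states suffice for efficient observables. As its authors note, the estimate itself need not be efficiently computable. The overlap $\ip\zeta\psi$ has size about $2^{-n/2}$, and it is needed to constant relative accuracy. The same difficulty makes verification inefficient in the one-way puzzles that Khurana and Tomer build from classical shadows \cite{KT24}.

This leaves a central question of the computational setting open. \emph{Is there a way to measure first, and later estimate in polynomial time the fidelity with any efficiently preparable state?}

The $\#\mathsf P$-hardness of computing overlaps does not answer it. That fact concerns one estimator on worst-case snapshots, whereas a predictor sees random snapshots and may process them in any way. The measurement can also be changed, and this sometimes helps. For example, a state $\sum_x(-1)^{f(x)}\ket x$ with efficient $f$ can be certified in polynomial time from measurements that reveal a single relative phase each \cite{HPS24}. A lower bound has to exclude all such shortcuts, against a predictor that knows the target and can prepare it at will.

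\subsection{Our Results: Prediction Is the Bottleneck}

Our first result covers all measurements, in the model where circuits may call a classical random oracle. We give a family of polynomial-size oracle circuits with the following property. Measure $t$ copies of the output of a random member, then give the outcome and the circuit to a predictor that makes $q$ quantum queries. Provided that the measurement makes at most $2^n$ queries, the predictor can tell whether the measured state was the target or an unrelated Haar random state with advantage only
\[
O\bigl(qn\sqrt{t/2^n}+2^{-n}\bigr).
\]
The measurement may be collective, its outcome may have any length, and neither party's running time is restricted. For classical queries, $q$ is replaced by $\sqrt q$ (Theorem~\ref{thm:rom}).

With polynomially many copies, prediction therefore takes $2^{n/2}/\poly(n)$ quantum queries or $2^n/\poly(n)$ classical queries. Up to polynomial factors, these are the costs of evaluating the original estimator by amplitude estimation and by brute force. On our instances the quantum bound is tight for all $t$, again up to $\poly(n)$ (Theorem~\ref{thm:upper}).

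The proof compares two kinds of sensitivity. A $q$-query algorithm may depend strongly on some oracle entries, but its \emph{total} sensitivity, suitably averaged, is $O(q)$. This gives an inequality of possible independent interest. If $\beta$ is the acceptance probability of such an algorithm on a random table $T$, and $p$ is any bounded function of the table, then
\[
|\Cov(\beta,p)|\le\frac{\pi q}{2}\;\E\max_x|p(T)-p(T^x)|,
\]
where $T^x$ has entry $x$ resampled. We take $p$ to be the probability of a measurement outcome. Our target has Gaussian amplitudes in a randomly rotated basis. By rotation invariance, the state carries no information about that basis. No measurement can then single out an entry, and the right-hand side is exponentially small.

\paragraph{The Plain Model.}
Our second result uses no oracle. Assuming subexponentially secure obfuscation and the related primitives of Assumption~\ref{ass:io}, we construct circuits whose snapshots are indistinguishable from those of the maximally mixed state, \emph{even to an efficient quantum algorithm that holds the circuit} (Theorem~\ref{thm:plain}). This applies to all efficient single-copy stabilizer protocols, including global, shallow, local and adaptive Clifford shadows. It also applies to state-based shadows built from accurate designs or pseudo-designs with efficiently computable amplitudes.

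Here the target is an obfuscated pseudorandom phase state. Seeing a snapshot $\zeta$ biases the phases very slightly towards those of $\zeta$. We show that the same bias can be created by overwriting a hidden, exponentially sparse set of phases. An efficient predictor cannot notice such a change.

\paragraph{Earlier Work.}
Hyperefficient shadow tomography \cite{Aar18} is impossible under cryptographic assumptions \cite{CG24,CKNY24}. The hard observables in those works are decryption tests, rather than projections onto a state that the predictor can prepare.

The closest result we know is Kretschmer's impossibility theorem relative to a quantum oracle \cite{Kre21}. It derives a qualitative obstruction from a world with pseudorandom states in which $\mathsf{QCMA}$ is easy; see \cite{Cak26} for recent work on classical oracles with $\mathsf P=\mathsf{QCMA}$. For Haar random unitary oracles, quantitative bounds can be obtained from concentration of measure, as in \cite{AK07,Kre21}. That tool does not apply to a predictor that reads individual entries of a classical table. Theorem~\ref{thm:rom} needs only a plain random oracle, and it determines the trade-off.

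Anshu, Landau and Liu \cite{ALL22} prove an exponential bound when the target is available only as copies. Other hardness questions about shadows concern learning an unknown circuit \cite{NLO26} and deciding whether a shadow is consistent with some state \cite{KRR26}.

Our covariance bound is in the spirit of the OSSS inequality for decision trees \cite{OSSS05}. It combines a resampling identity of the kind used by Chatterjee \cite{Cha08} with the polynomial method \cite{BBC01}, and its classical case uses an argument of O'Donnell and Servedio \cite{OS07}. The hard family uses Gaussian states as in \cite{BS20} and the randomized Hadamard transform of \cite{AC06}. The plain-model proof uses the hidden triggers of \cite{SW14} and input-by-input hybrids as in \cite{CLTV15}.

\paragraph{Other Future Directions.}
We do not prove plain-model hardness for arbitrary measurements. Our reduction places the snapshot's amplitudes inside an obfuscated program, so it needs them to be computable, and it treats one copy at a time. Removing these restrictions is the main open problem. We also leave open the exact polynomial factors, and the classical trade-off when $t$ is exponential.

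\section{Preliminaries}

\subsection{Notation and Shadow Protocols}

We write $N=2^n$ and identify $\zo^n$ with $\{0,\dots,N-1\}$. For $F:\zo^n\to\{\pm1\}$, let $D_F$ be the diagonal unitary with entries $F(x)$. A \emph{preparation circuit} for $\ket\psi$ is a unitary circuit $C$ such that $C\ket0$ is within distance $2^{-2n}$ of $\ket\psi\ket0$, up to a global phase. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{definition}[Shadow Protocol]
A $t$-copy shadow protocol is a pair of algorithms. The algorithm $\Meas$ receives $\rho^{\otimes t}$ and outputs a classical string $s$. The algorithm $\Pred$ receives $s$ and the description of a preparation circuit $C$ for a state $\ket\psi$. The protocol is \emph{correct} if, for all $\rho$ and $C$, the output of $\Pred$ is within $1/3$ of $\bra\psi\rho\ket\psi$ with probability at least $2/3$.
\end{definition}

In the random oracle model, $\Meas$, $\Pred$ and $C$ may all query a uniformly random $\cO:\zo^*\to\zo$ in superposition. Our proofs use correctness only on average over the hard instances.

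\subsection{Standard Tools}

\paragraph{Bernstein's inequality.} A real trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le d\sup|f|$.

\paragraph{Hypercontractivity.} If $h$ is a polynomial of degree at most $j$ in independent uniform signs, and $r\ge1$, then
\begin{equation}\label{eq:hyper}
\bigl(\E|h|^{2r}\bigr)^{1/r}\le(2r-1)^j\,\E|h|^2 .
\end{equation}
See \cite[Theorem 9.21]{OD14} for real coefficients. The complex case follows by applying the triangle inequality in $L_r$ to $(\mathrm{Re}\,h)^2+(\mathrm{Im}\,h)^2$.

\paragraph{Hidden prefixes \cite{BBBV97}.} Fix an oracle and the input of a $q_0$-query algorithm. Choose $k\in\zo^\ell$ uniformly and change the oracle on strings that begin with $k$. In expectation over $k$, the algorithm's output changes by at most $2q_02^{-\ell/2}$ in trace distance.

\paragraph{Amplitude estimation \cite{BHMT02}.} Given unitaries that prepare $\ket a$ and $\ket b$, one can estimate $|\ip ab|$ to additive error $\eta$, with any fixed success probability below one, using $O(1/\eta)$ calls to them and their inverses.

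\subsection{Cryptographic Assumptions}

An indistinguishability obfuscator $\iO$ maps a Boolean circuit to a circuit computing the same function, so that the obfuscations of equivalent circuits of equal size are indistinguishable. A pseudorandom function (PRF) is \emph{puncturable} if, for any input, one can derive a key that evaluates it everywhere else and leaves the value at that input pseudorandom. A primitive is \emph{subexponentially secure} if, for some $\alpha>0$, distinguishers of size $2^{\kappa^\alpha}$ have advantage at most $2^{-\kappa^\alpha}$ at security parameter $\kappa$.

\begin{assumption}\label{ass:io}
The following exist, with security against non-uniform quantum distinguishers: subexponentially secure $\iO$, subexponentially secure puncturable PRFs, and a polynomially secure injective length-doubling pseudorandom generator $\PRG$.
\end{assumption}

We take $\kappa=\poly(n)$ large enough that distinguishers of size $2^{n^2}$ have advantage at most $2^{-n^2}$ against $\iO$ and the PRF. In particular, the whole truth table of a PRF on $n$-bit inputs is pseudorandom against size $2^{O(n)}$.

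\section{Lower Bounds on Prediction}

\begin{figure}[ht]
\begin{mdframed}
\textbf{Key:} $k\in\zo^{4n}$.
\begin{enumerate}
\item For $x\in\zo^n$, read two independent uniform reals $U_x,U'_x\in[0,1]$ from the bits $\cO(k,0,x,i)$, $i=1,2,\dots$. Set $T_x=\sqrt{-\ln U_x}\,e^{2\pi \mathrm{i}U'_x}$.
\item Set $G(x)=(-1)^{\cO(k,1,x)}$ and $V=D_GH^{\otimes n}$.
\item The target is
\[
\ket{\psi_k}=\ket{\psi_{G,T}}=\frac1{\|T\|_2}\,V\sum_xT_x\ket x .
\]
\end{enumerate}
\end{mdframed}
\caption{The hard family in the random oracle model.}\label{fig:family}
\end{figure}

The hard family is given in Figure~\ref{fig:family}. The $T_x$ are independent standard complex Gaussians, and we identify each with the bits that define it. The $|T_x|^2$ are exponential variables of mean one. By a union bound and a Chernoff bound,
\begin{equation}\label{eq:good}
\max_x|T_x|^2\le4n\qquad\text{and}\qquad\|T\|_2^2\ge N/2
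\end{equation}
hold except with probability $Ne^{-4n}+e^{-N/8}$.

The oracle circuit $C_k$ creates a uniform superposition over $x$, computes $T_x$ to $O(n)$ bits, gives a flag qubit the amplitude $T_x/\sqrt{4n}$, and uncomputes $T_x$. Under \eqref{eq:good}, the flagged branch has probability $\Omega(1/n)$. Fixed-point amplitude amplification \cite{YLC14} isolates this branch to error $2^{-3n}$ in $O(n^{3/2})$ rounds. Finally the circuit applies $V$. Thus $C_k$ has polynomial size, is efficiently computable from $k$, and is a preparation circuit for $\ket{\psi_k}$ whenever \eqref{eq:good} holds.

\begin{theorem}[All Measurements, Random Oracle Model]\label{thm:rom}
Let $\Meas$ act on $t\ge1$ copies, make at most $q_0$ queries and output a classical string. Let $\Pred$ make at most $q\ge1$ quantum queries. For uniform $\cO$ and $k$, and an independent Haar random state $\phi$,
\[
\Bigl|\Pr\bigl[\Pred^{\cO}(k,\Meas^{\cO}(\psi_k^{\otimes t}))=1\bigr]
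-\Pr\bigl[\Pred^{\cO}(k,\Meas^{\cO}(\phi^{\otimes t}))=1\bigr]\Bigr|
\le O\Bigl(qn\sqrt{\frac tN}\Bigr)+\frac{4q_0}{N^2}.
\]
If the queries of $\Pred$ are classical, the bound holds with $\sqrt q$ in place of $q$.
\end{theorem}

\begin{corollary}[Copy--Query Trade-off]\label{cor:tradeoff}
In the random oracle model, every correct shadow protocol with $q_0\le 2^n$ satisfies $tq^2=\Omega(2^n/n^2)$, already on polynomial-size circuits. If the predictor's queries are classical, then $tq=\Omega(2^n/n^2)$.
\end{corollary}

The next theorem, which combines known techniques, shows that the quantum bound is nearly tight.

\begin{theorem}[Matching Protocols]\label{thm:upper}
There is a correct protocol with $O(1)$ copies, polynomial-time measurement, and quantum prediction time $2^{n/2}\poly(n,|C|)$. Moreover, for every $100\le t\le N$, the two experiments of Theorem~\ref{thm:rom} can be distinguished with advantage at least $1/2$, for large $n$, using $q_0=0$ and $q=\poly(n)\sqrt{N/t}$.
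\end{theorem}

For the plain model we consider the following classes of measurements.

\begin{definition}[Single-Copy Protocols]
A \emph{single-copy protocol} has a polynomial-time $\Meas$ that measures the copies one at a time and keeps only a classical transcript, which includes its coins. Given the transcript so far, the next measurement has elements $w_s\ket{\zeta_s}\bra{\zeta_s}$, where $w_s\ge0$ and the \emph{snapshots} $\zeta_s$ are unit vectors. The protocol is:
\begin{itemize}
\item a \emph{stabilizer} protocol if every snapshot is a stabilizer state;
\item \emph{$L$-computable} if every snapshot has a Boolean circuit of size $L(n)$ that computes $x\mapsto\ip x{\zeta_s}$ to $3n$ binary places (compare the computable states of \cite{GKT26});
\item \emph{flat} if, on maximally mixed inputs, all snapshots satisfy $\|\zeta_s\|_\infty\le2^{-n/8}$ except with negligible probability.
\end{itemize}
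\end{definition}

\begin{theorem}[Plain Model]\label{thm:plain}
Suppose Assumption~\ref{ass:io} holds. Let $\mathcal P$ be either the class of stabilizer protocols or, for a fixed polynomial $L$, the class of flat $L$-computable protocols. There is a polynomial-time samplable distribution of oracle-free circuits $C$, preparing states $\psi_C$, such that for every protocol in $\mathcal P$ with $t=\poly(n)$ copies,
\[
\bigl(C,\ \Meas(\psi_C^{\otimes t})\bigr)
\qquad\text{and}\qquad
\bigl(C,\ \Meas((I/N)^{\otimes t})\bigr)
\]
are indistinguishable to polynomial-size quantum circuits. In particular, no protocol in $\mathcal P$ has a correct quantum polynomial-time predictor.
\end{theorem}

Theorems~\ref{thm:rom} and~\ref{thm:plain} and Corollary~\ref{cor:tradeoff} are proved in Section~\ref{sec:main}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}.

\begin{remark}[State-Based Shadows]\label{rem:state}
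In \cite{BMS25}, an auxiliary state $\zeta$ gives the measurement with weights $2^{-n}$ and snapshots $X^xZ^z\ket{\zeta^*}$. These have the same amplitudes as $\zeta$ up to order, signs and conjugation. The protocol is therefore computable whenever $\zeta$ is. Examples are stabilizer states, phase states with efficient phase functions, and outputs of one-dimensional circuits of logarithmic depth.

The ensembles analyzed in \cite{BMS25} are also flat. Indeed, $\E\sum_x|\ip x\zeta|^4$ is the probability that two copies agree when measured in the standard basis, and its Haar value is $2/(N+1)$. It is $O(1/N)$ for a relative $\epsilon$-approximate $3$-design with $\epsilon\le1$. The same holds for an additive design, or a pseudo-design that fools this linear-size test, with $\epsilon\le2^{-n}$. (For larger $\epsilon$, the corresponding bias bounds of \cite{BMS25} are trivial.) Markov's inequality now gives $\Pr[\|\zeta\|_\infty>2^{-n/8}]=O(2^{-n/2})$.
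\end{remark}

\section{Analysis}

The main theorems rest on three propositions. In the first two, $T'$ is an independent copy of a random table $T$. For a set $S$ of positions, $T^S$ agrees with $T'$ on $S$ and with $T$ elsewhere, and $T^x=T^{\{x\}}$.

\begin{proposition}[Covariance Bound]\label{prop:cov}
Let $T$ have $N$ independent coordinates. Let $\beta(T)$ be the acceptance probability of an algorithm that makes $q$ quantum queries to an oracle, each bit of which depends on at most one coordinate of $T$. For every bounded real function $p$,
\[
|\Cov(\beta,p)|\le\frac{\pi q}2\;\E\max_x|p(T)-p(T^x)| .
\]
For classical queries, the bound holds with $\sqrt q$ in place of $q$.
\end{proposition}

\begin{proposition}[Sensitivity Bound]\label{prop:sens}
Suppose $n^2t\le N/512$. Let $\{m_s\}$ be countably many vectors in $(\mathbb C^N)^{\otimes t}$ with $\sum_s\ket{m_s}\bra{m_s}=I$. For $G,T$ as in Figure~\ref{fig:family}, put $p_{s,G}(T)=|\ip{m_s}{\psi_{G,T}^{\otimes t}}|^2$. Then
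\[
\sum_s\E_{G,T,T'}\max_x|p_{s,G}(T)-p_{s,G}(T^x)|=O\bigl(n\sqrt{t/N}\bigr).
\]
\end{proposition}

\begin{proposition}[Obfuscation Hides Flat Overlaps]\label{prop:flat}
Suppose Assumption~\ref{ass:io} holds, and fix a polynomial $L$. One can efficiently sample a pseudorandom $F:\zo^n\to\{\pm1\}$ and a circuit $\widetilde F$ computing it, with the following property. Let $v\in\mathbb R^N$ satisfy $\|v\|_2\le1$ and $\|v\|_\infty\le2^{-n/8}$, and let its entries be multiples of $2^{-4n}$ computed by a circuit of size $L(n)$. If $\beta(\widetilde F)$ is the acceptance probability of a polynomial-size quantum circuit, which may depend on $v$, then
\[
\Bigl|\E\bigl[\beta(\widetilde F)\bigl(\langle v,F\rangle^2-\|v\|_2^2\bigr)\bigr]\Bigr|\le\negl(n),
\qquad\text{where }\langle v,F\rangle=\sum_xv_xF(x).
\]
\end{proposition}

\subsection{Covariance with a Query Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
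Fix $T$ and $T'$. Let $B:[0,1]^N\to[0,1]$ be the multilinear polynomial with $B(\mathbf 1_S)=\beta(T^S)$ for all $S$. The query unitary for $T^S$ is an affine function of $\mathbf 1_S$, since each oracle bit depends on at most one coordinate. Hence $\deg B\le2q$.

We first show that for $0<\tau<1$,
\begin{equation}\label{eq:grad}
\sum_x|\partial_xB(\tau\mathbf 1)|\le\frac q{\sqrt{\tau(1-\tau)}} .
\end{equation}
Choose $\sigma_x\in\{\pm1\}$ with $\sigma_x\partial_xB(\tau\mathbf 1)\ge0$, and choose $\theta_0\in(0,\pi)$ with $\tau=(1-\cos\theta_0)/2$. Set
\[
y_x(\theta)=\frac{1-\cos(\theta_0+\sigma_x\theta)}2,\qquad f(\theta)=B(y(\theta))-\frac12 .
\]
Then $f$ is a trigonometric polynomial of degree at most $2q$ with $|f|\le1/2$. Bernstein's inequality gives $|f'(0)|\le q$. Since $y_x'(0)=\sigma_x\sqrt{\tau(1-\tau)}$, this is \eqref{eq:grad}.

For classical queries, the algorithm is a randomized decision tree of depth $q$ in the variables $y=\mathbf 1_S$. Let $b\in\zo$ be its output when the $y_x$ are independent bits of mean $\tau$. Then
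\[
\tau(1-\tau)\sum_x\sigma_x\partial_xB(\tau\mathbf 1)
=\E\Bigl[b\sum_x\sigma_x(y_x-\tau)\Bigr]
=\E\Bigl[b\sum_{x\text{ queried}}\sigma_x(y_x-\tau)\Bigr],
\]
because an unqueried bit still has mean $\tau$ given the computation path. The last sum is a martingale with at most $q$ steps, each of variance $\tau(1-\tau)$. By Cauchy--Schwarz, \eqref{eq:grad} holds with $\sqrt q$ in place of $q$.

Now let $T,T'$ be random. We have
\[
\Cov(\beta,p)=\E\bigl[p(T)(B(\mathbf 0)-B(\mathbf 1))\bigr]
=-\int_0^1\sum_x\E\bigl[p(T)\,\partial_xB(\tau\mathbf 1)\bigr]\,d\tau .
\]
Exchanging $T_x$ and $T'_x$ preserves the distribution, negates $\partial_xB(\tau\mathbf 1)$, and turns $p(T)$ into $p(T^x)$. Therefore
\[
\Cov(\beta,p)=-\frac12\int_0^1\E\Bigl[\sum_x\bigl(p(T)-p(T^x)\bigr)\partial_xB(\tau\mathbf 1)\Bigr]d\tau .
\]
The claim follows from \eqref{eq:grad} and $\int_0^1d\tau/\sqrt{\tau(1-\tau)}=\pi$.
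\end{proof}

\subsection{Sensitivity of a Collective Measurement}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
Write $\psi=\psi_{G,T}$, $p_s=p_{s,G}$ and $\xi_x=V\ket x$. For every $G$, the vector $VT$ is a standard complex Gaussian. So $\psi$ is Haar random and \emph{independent of $G$}. Consequently, given $\psi$, each $\xi_x$ is uniform in $\{\pm N^{-1/2}\}^N$.

Let $\mathcal G$ be the event that \eqref{eq:good} holds and that $\max_x|T'_x|^2\le4n$. We always have
\[
\sum_s\max_x|p_s(T)-p_s(T^x)|\le\sum_s\Bigl(p_s(T)+\sum_xp_s(T^x)\Bigr)=N+1 .
\]
The complement of $\mathcal G$ thus contributes at most $(N+1)(2Ne^{-4n}+e^{-N/8})=O(1/N)$.

\emph{Expanding the perturbation.} We can write $\psi_{G,T^x}=c_x(\psi+\eta_x\xi_x)$, where
\[
\eta_x=\frac{T'_x-T_x}{\|T\|_2},\qquad c_x=\frac{\|T\|_2}{\|T^x\|_2}.
\]
On $\mathcal G$ we have $|\eta_x|\le\eta:=\sqrt{32n/N}$ and $|c_x^{-2}-1|\le8n/N$. The latter gives $c_x^{2t}=1+O(nt/N)$.

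For $A\subseteq\{1,\dots,t\}$, consider the tensor product with a unit vector $\xi$ in the positions of $A$ and $\psi$ elsewhere. Let $S_j(\xi)$ be the sum of these products over $|A|=j$, so that
\[
(\psi+\eta_x\xi_x)^{\otimes t}=\psi^{\otimes t}+\sum_{j=1}^t\eta_x^jS_j(\xi_x).
\]
Define
\[
a_s=|\ip{m_s}{\psi^{\otimes t}}|,\qquad
R_s=\sum_{j=1}^t\eta^j\max_x|\ip{m_s}{S_j(\xi_x)}|,\qquad
R^2=\sum_s\E R_s^2 .
\]
Note that $a_s$ and $R_s$ depend only on $\psi$ and $G$. On $\mathcal G$, for every $x$,
\[
|p_s(T^x)-p_s(T)|\le|c_x^{2t}-1|\,a_s^2+c_x^{2t}(2a_sR_s+R_s^2).
\]
Since $\sum_sa_s^2=1$, Cauchy--Schwarz shows that $\mathcal G$ contributes $O(nt/N+R+R^2)$. It remains to prove that $R=O(n\sqrt{t/N})$.

\emph{Removing the maximum.} Fix $\psi$, and let $\xi$ be uniform in $\{\pm N^{-1/2}\}^N$. The function $h(\xi)=\ip{m_s}{S_j(\xi)}$ is a polynomial of degree at most $j$ in the signs of $\xi$. By \eqref{eq:hyper} with $r=n$,
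\[
\E_G\max_x|h(\xi_x)|^2\le\bigl(N\,\E|h(\xi)|^{2n}\bigr)^{1/n}\le2(2n)^j\,\E|h(\xi)|^2 .
\]
Summing over $s$ and using $\sum_s\ket{m_s}\bra{m_s}=I$ gives
\begin{equation}\label{eq:max}
\sum_s\E_G\max_x|\ip{m_s}{S_j(\xi_x)}|^2\le2(2n)^j\,\E\|S_j(\xi)\|^2 .
\end{equation}

\emph{Bounding the norm.} Two terms of $S_j(\xi)$ indexed by $A$ and $A'$ have inner product $|\ip\xi\psi|^{2i}$, where $i=|A\setminus A'|$. Since $\E|\ip\xi\psi|^2=1/N$, inequality \eqref{eq:hyper} gives $\E|\ip\xi\psi|^{2i}\le(2i/N)^i$ for $i\ge1$. Using $\binom{t-j}i\le(et/i)^i$, we obtain
\begin{equation}\label{eq:norm}
\E\|S_j(\xi)\|^2=\binom tj\sum_{i=0}^j\binom ji\binom{t-j}i\E|\ip\xi\psi|^{2i}
\le t^j\Bigl(1+\frac{2et}N\Bigr)^j\le(2t)^j .
\end{equation}

Finally, Minkowski's inequality together with \eqref{eq:max} and \eqref{eq:norm} yields
\[
R\le\sqrt2\sum_{j\ge1}(4nt\eta^2)^{j/2}=\sqrt2\sum_{j\ge1}\Bigl(\frac{128n^2t}N\Bigr)^{j/2}.
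\]
The ratio of this series is at most $1/2$, so $R=O(n\sqrt{t/N})$.
\end{proof}

\subsection{Obfuscated Phase States}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $\mu=\lfloor n/8\rfloor$. Parse the output of a puncturable PRF on $x\in\zo^n$ as
\[
(F(x),u(x),r(x))\in\{\pm1\}\times\zo^\mu\times\zo^{6n}.
\]
Let $\widetilde F$ be the obfuscation of the circuit that outputs $F(x)$, padded to the size of the largest circuit used below. This size is polynomial in $n$ and $L$, and does not depend on $v$ or $\beta$.

Let $\delta=\pm2^{-a}$ for an integer $1\le a\le n$, and let $K=N^2$. Define
\[
\Lambda_j=\prod_{x\ge j}\bigl(1+\delta v_xF(x)\bigr)\qquad(0\le j\le N).
\]
For a uniformly random $F$ we have $\E\Lambda_j^2\le\exp(\delta^2\|v\|_2^2)\le e$. Our main claim is
\begin{equation}\label{eq:tilt}
\bigl|\E[\beta(\widetilde F)\min(K,\Lambda_0)]-\E[\beta(\widetilde F)]\bigr|\le\negl(n).
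\end{equation}

\emph{Planting a bias.} For $Y\in\zo^{2\mu}$, let $Q$ be the following circuit. If $\PRG(u(x))\ne Y$, it outputs $F(x)$. Otherwise it uses $r(x)$ as coins to sample a sign of mean $2^\mu\delta v_x$. This mean lies in $[-1,1]$ and is a multiple of $2^{-5n}$, so the sampling is exact.

A uniform $Y$ lies outside the range of $\PRG$ except with probability $2^{-\mu}$, and then $Q$ computes $F$. By the security of $\iO$ and of $\PRG$, the circuit $\widetilde F$ is therefore indistinguishable from $\iO(Q)$ with $Y=\PRG(\theta)$, for uniform $\theta$. Fix such a $Y$ from now on. By injectivity, the second case of $Q$ occurs exactly when $u(x)=\theta$. So if the PRF value at $x$ is replaced by a uniform one, $Q(x)$ takes the value $b\in\{\pm1\}$ with probability $(1+\delta v_xb)/2$.

\emph{Trading the bias for a weight.} Let $Q_j$ agree with $Q$ on $x<j$ and with $F$ on $x\ge j$. Put
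\[
E_j=\E\bigl[\beta(\iO(Q_j))\min(K,\Lambda_j)\bigr].
\]
To prove \eqref{eq:tilt} it suffices to show that $|E_0-E_N|$ is negligible.

We compare $E_j$ with $E_{j+1}$. In each of the two experiments, puncture the key at $j$, hardwire the circuit's output at $j$, and then replace the PRF value at $j$ by a uniform one. Each of these changes alters the expectation by $O(K2^{-n^2})$. Indeed, a distinguisher of size $2^{O(n)}$ can compute the weight and accept with probability $\beta\cdot\text{weight}/K$.

Let $\beta_b$ be the acceptance probability with the punctured key and hardwired output $b$. Neither $\beta_b$ nor $\Lambda_{j+1}$ depends on the replaced value other than through $b$. The two expectations have therefore become
\[
\E\bigl[\beta_b\min\bigl(K,(1+\delta v_jb)\Lambda_{j+1}\bigr)\bigr]
\qquad\text{and}\qquad
\E\bigl[\beta_b\,(1+\delta v_jb)\min(K,\Lambda_{j+1})\bigr],
\]
where $b$ is a uniform sign in both. The integrands are equal when $\Lambda_{j+1}\le K/2$, and they always differ by at most $2K$. By Markov's inequality and pseudorandomness, $\Pr[\Lambda_{j+1}>K/2]\le4e/K^2+2^{-n^2}$. Summing over $j$,
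\[
|E_0-E_N|=O\bigl(N/K+NK2^{-n^2}\bigr)=O(1/N).
\]
This proves \eqref{eq:tilt}.

\emph{Extracting the quadratic term.} Take $\delta>0$, and let $\Lambda^\pm$ denote $\Lambda_0$ at the parameters $\pm\delta$. Expanding the products gives
\[
\frac{\Lambda^++\Lambda^-}2=1+\frac{\delta^2}2\bigl(\langle v,F\rangle^2-\|v\|_2^2\bigr)
+\sum_{|S|\ge4\text{ even}}\delta^{|S|}\prod_{x\in S}v_xF(x).
\]
For uniform $F$, the last sum has second moment at most $\sum_{i\ge4}\delta^{2i}/i!\le\delta^8$. Also $\E[\Lambda^\pm-\min(K,\Lambda^\pm)]\le\E(\Lambda^\pm)^2/K\le e/K$. Hence
\[
Z=\frac{\min(K,\Lambda^+)+\min(K,\Lambda^-)}2-1-\frac{\delta^2}2\bigl(\langle v,F\rangle^2-\|v\|_2^2\bigr)
\]
satisfies $\E|Z|\le\delta^4+e/K$. Since $|Z|\le2K$ and $Z$ is computable in size $2^{O(n)}$, the pseudorandom $F$ satisfies $\E|Z|\le\delta^4+\negl(n)$. Multiply the definition of $Z$ by $\beta(\widetilde F)$, take expectations, and apply \eqref{eq:tilt} for both signs. We get
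\[
\Bigl|\E\bigl[\beta(\widetilde F)\bigl(\langle v,F\rangle^2-\|v\|_2^2\bigr)\bigr]\Bigr|\le2\delta^2+\frac{\negl(n)}{\delta^2}.
\]
We may take $\delta=\Theta(n^{-c})$ for any constant $c$, so the left-hand side is negligible.
\end{proof}

\subsection{Proof of Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:rom}]
We may assume $n^2t\le N/512$, since otherwise the bound is trivial. Sample $k$, the pair $(G,T)$ and a random oracle $\cO'$ independently. Obtain $\cO$ from $\cO'$ by writing the bits of $G$ and $T$ under the prefix $k$, as in Figure~\ref{fig:family}. This gives the correct distribution.

In both experiments, the input of $\Meas$ is independent of $k$. By the hidden-prefix bound, giving $\Meas$ the oracle $\cO'$ instead of $\cO$ changes each acceptance probability by at most $2q_0/N^2$.

Now fix $\cO'$ and $k$. Then $\Meas$ is a fixed measurement that does not depend on $G$ or $T$. Refine it to have rank-one elements $\ket{m_s}\bra{m_s}$, with $\Pred$ ignoring the extra information. Let $\beta_{s,G}(T)$ be the probability that $\Pred$ accepts on outcome $s$. The first experiment accepts with probability
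\[
\sum_s\E_G\,\E_T[\beta_{s,G}\,p_{s,G}].
\]
For every $G$ the state $\psi_{G,T}$ is Haar random, so the second experiment accepts with probability
\[
\sum_s\E_G\bigl[\E_T[\beta_{s,G}]\,\E_T[p_{s,G}]\bigr].
\]
The difference is $\sum_s\E_G\Cov_T(\beta_{s,G},p_{s,G})$. By Propositions~\ref{prop:cov} and~\ref{prop:sens}, its absolute value is $O(qn\sqrt{t/N})$ for quantum queries and $O(n\sqrt{qt/N})$ for classical queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Run the predictor on $C_k$ and accept if its estimate exceeds $1/2$. With probability $1-O(1/N)$, the circuit $C_k$ prepares $\psi_k$ and $|\ip\phi{\psi_k}|^2<1/10$. A correct protocol thus distinguishes the two experiments with advantage $1/3-o(1)$. Apply Theorem~\ref{thm:rom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
For flat $L$-computable protocols let $W=I$. For stabilizer protocols let $W$ be a uniformly random Clifford unitary. Sample $\widetilde F$ from Proposition~\ref{prop:flat} with a large enough fixed polynomial size bound. Let $C$ be the circuit, built from $W$ and $\widetilde F$, that prepares
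\[
\ket{\psi_C}=WD_F\ket+^{\otimes n}.
\]

Fix a protocol and a distinguisher. In hybrid $j$, the first $j$ copies are maximally mixed and the others are $\psi_C$. We compare hybrids $j-1$ and $j$. In both, the transcript before the $j$-th measurement is independent of $C$. Fix this transcript, and let $\{w_s\ket{\zeta_s}\bra{\zeta_s}\}$ be the $j$-th measurement.

Let $\beta_{s,W}(\widetilde F)$ be the probability that the distinguisher accepts when the $j$-th outcome is $s$. This is the acceptance probability of a polynomial-size circuit on input $\widetilde F$, because \emph{the remaining copies can be prepared from $C$}. The two hybrids differ by
\begin{equation}\label{eq:hybrid}
\sum_s\frac{w_s}N\,\E_W\,\E_{F,\widetilde F}\Bigl[\beta_{s,W}(\widetilde F)\bigl(N|\ip{\zeta_s}{\psi_C}|^2-1\bigr)\Bigr],
\end{equation}
where $w_s/N$ is the outcome distribution on a maximally mixed input.

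Write $W^\dagger\zeta_s=v'+\mathrm iv''$ with $v',v''$ real. Then
\[
N|\ip{\zeta_s}{\psi_C}|^2-1=\bigl(\langle v',F\rangle^2-\|v'\|_2^2\bigr)+\bigl(\langle v'',F\rangle^2-\|v''\|_2^2\bigr).
\]
Call $(s,W)$ \emph{good} if $\|W^\dagger\zeta_s\|_\infty\le2^{-n/8}$. For flat protocols this fails with negligible probability by definition, on average over the transcript. For stabilizer protocols, $W^\dagger\zeta_s$ is a uniformly random stabilizer state, so the calculation in Remark~\ref{rem:state} gives the same conclusion. In both cases the amplitudes of $W^\dagger\zeta_s$ are computed to $3n$ binary places by circuits of fixed polynomial size.

For a good pair, replace $v'$ and $v''$ by these approximations. This changes the last display by $O(2^{-n})$. After division by two, the approximations satisfy the hypotheses of Proposition~\ref{prop:flat}. The inner expectation in \eqref{eq:hybrid} is therefore negligible. The bound is uniform over transcripts and good pairs, since a non-uniform circuit may hardwire the worst one for each $n$.

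For any other pair, pseudorandomness gives $\E_F\,N|\ip{\zeta_s}{\psi_C}|^2\le1+N2^{-n^2}$, so the inner expectation has absolute value at most $3$. Thus adjacent hybrids differ negligibly, and summing over the $t$ hybrids proves indistinguishability.

The fidelities in the two experiments are $1$ and $1/N$. A correct polynomial-time predictor would distinguish them with advantage at least $1/3$, so none exists.
\end{proof}

\appendix
\section{Matching Protocols}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first claim, use state-based shadows with uniformly random stabilizer states, which form an exact $3$-design \cite{KG15}. For a snapshot $\zeta$, the variable $(N+1)|\ip\zeta\psi|^2-1$ has mean $\bra\psi\rho\ket\psi$ and variance at most $3$ \cite{HKP20,BMS25}. The average over a constant number of snapshots therefore has error at most $1/6$ with probability $0.9$.

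Since $\E(N+1)|\ip\zeta\psi|^2\le2$, all the overlaps are $O(N^{-1/2})$ with probability $0.9$. It then suffices to estimate each to within $cN^{-1/2}$, for a small constant $c$, with total failure probability $0.1$. Amplitude estimation does this with $O(\sqrt N)$ calls to $C$, to Clifford circuits and to their inverses.

For the second claim, measure the copies with the covariant measurement $\binom{N+t-1}t\ket v\bra v^{\otimes t}\,dv$ of \cite{Hay98}, where $dv$ is the Haar measure. Record $v$ to precision $2^{-2n}$.

If the input is $\psi_k$, then $|\ip v{\psi_k}|^2$ has distribution $\mathrm{Beta}(t+1,N-1)$. Its mean is at least $t/(2N)$, and its variance is at most $1/t$ times its squared mean. So it is at least $t/(4N)$ except with probability $4/t$. If the input is an independent Haar state, the mean is $1/N$, so the value is at most $t/(16N)$ except with probability $16/t$.

Estimating $|\ip v{\psi_k}|$ to within $\frac1{10}\sqrt{t/N}$ separates these cases. For $t\ge100$ and large $n$, the advantage is at least $1/2$. The estimate uses $O(\sqrt{N/t})$ calls to $C_k$ and its inverse, each making $\poly(n)$ queries. Preparing $v$ requires no queries.
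\end{proof}

\begin{thebibliography}{BHMT02}\small
\bibitem[Aar18]{Aar18} S. Aaronson. Shadow tomography of quantum states. STOC 2018.
\bibitem[AC06]{AC06} N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson--Lindenstrauss transform. STOC 2006.
\bibitem[AK07]{AK07} S. Aaronson and G. Kuperberg. Quantum versus classical proofs and advice. \emph{Theory of Computing}, 2007.
\bibitem[ALL22]{ALL22} A. Anshu, Z. Landau and Y. Liu. Distributed quantum inner product estimation. STOC 2022.
\bibitem[BBBV97]{BBBV97} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.
\bibitem[BBC$^+$01]{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.
\bibitem[BHMT02]{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.
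\bibitem[BMS25]{BMS25} Z. Brakerski, N. Magrafta and T. Solomon. State-based classical shadows. arXiv preprint, July 2025.
\bibitem[BS20]{BS20} Z. Brakerski and O. Shmueli. Scalable pseudorandom quantum states. CRYPTO 2020.
\bibitem[\c{C}ak26]{Cak26} A. \c{C}akan. Classical oracle separation of QMA from the QCMA hierarchy and quantum cryptography even when P = QCMA. arXiv:2611.26574.
\bibitem[\c{C}G24]{CG24} A. \c{C}akan and V. Goyal. Unclonable cryptography with unbounded collusions and impossibility of hyperefficient shadow tomography. arXiv:2311.18318.
\bibitem[Cha08]{Cha08} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.}, 2008.
\bibitem[CKNY24]{CKNY24} J. Champion, F. Kitagawa, R. Nishimaki and T. Yamakawa. Untelegraphable encryption and its applications. arXiv:2410.24189.
\bibitem[CLTV15]{CLTV15} R. Canetti, H. Lin, S. Tessaro and V. Vaikuntanathan. Obfuscation of probabilistic circuits and applications. TCC 2015.
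\bibitem[COK26]{COK26} G. Cho, C. Oh and D. Kim. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.
\bibitem[GKT26]{GKT26} A. Gulati, D. Khurana and K. Tomer. How not to build Microcrypt. arXiv:2609.30253.
\bibitem[Hay98]{Hay98} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A}, 1998.
\bibitem[HKP20]{HKP20} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 2020.
\bibitem[HPS24]{HPS24} H.-Y. Huang, J. Preskill and M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. FOCS 2024.
\bibitem[KG15]{KG15} R. Kueng and D. Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767.
\bibitem[Kre21]{Kre21} W. Kretschmer. Quantum pseudorandomness and classical complexity. TQC 2021.
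\bibitem[KRR$^+$26]{KRR26} G. Karaiskos, A. Raza, D. Rudolph, D. E. Koh and S. Gharibian. Verification complexity and extension of classical shadows. arXiv:2609.40107.
\bibitem[KT24]{KT24} D. Khurana and K. Tomer. Commitments from quantum one-wayness. STOC 2024.
\bibitem[NLO$^+$26]{NLO26} P. Niroula, M. Liu, S. Omanakuttan et al. Digital signatures with classical shadows on near-term quantum computers. arXiv:2602.04859.
\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[OS07]{OS07} R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 2007.
\bibitem[OSSS05]{OSSS05} R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. FOCS 2005.
\bibitem[SHH24]{SHH24} T. Schuster, J. Haferkamp and H.-Y. Huang. Random unitaries in extremely low depth. arXiv:2407.07754.
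\bibitem[SW14]{SW14} A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC 2014.
\bibitem[YLC14]{YLC14} T. Yoder, G. H. Low and I. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.}, 2014.
\bibitem[ZYQ$^+$26]{ZYQ26} Q. Zhang, Z. You, D. Qin, X. Li, J. Eisert and Y. Zhou. Constant-depth global shadow estimation. arXiv:2609.10408.
\end{thebibliography}

\end{document}
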